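# A Short Proof of the Eluder Bound for Experiment Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit experiment planning in contextual bandits, where every data collection policy must be fixed before any reward is seen. Pacchiano, Lee and Brunskill showed that their eluder planning algorithm finds an $\varepsilon$-optimal policy from about $d\log(|\mathcal F|T/\delta)/\varepsilon^2$ samples, where $d$ is the eluder dimension of the reward class $\mathcal F$. We give a short, self-contained proof of this theorem for the same algorithm. It pairs each planning sample with the corresponding deployment sample, and it uses one elementary martingale inequality and one pigeonhole argument. It needs no conditional variances, population norms, cumulative regret bound or online-to-batch conversion. The proof also gives explicit constants, needs the eluder dimension only at scale $\varepsilon/6$, and shows that acting greedily on a single least squares fit achieves the same rate.

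## 1 Introduction

Many experiments cannot be adjusted while they run, although records of past contexts, without rewards, are often available beforehand. Zanette et al. [2] showed how to turn such records into a static experiment when rewards are linear. Pacchiano, Lee and Brunskill [1] extended this to general reward classes. Their main result, Theorem 4.4 of [1], says that a static experiment attains the simple regret guarantee known for adaptive optimistic least squares [3]. This note is about the proof of that theorem.

**The Existing Analysis.** The only proof we know of is the original one, which has four stages.

1. It derives an anytime form of Freedman's inequality, and from it a least squares guarantee.
2. It compares the planning and deployment data norms through a population norm, for every pair of functions.
3. It bounds the cumulative regret of a sequence of optimistic policies on the deployment contexts. This uses Hoeffding's inequality to pass to the planning contexts, followed by a lemma of [4] on sums of widths.
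4. It converts cumulative regret to simple regret with two more applications of Hoeffding's inequality.

In all it rests on eight lemmas of [1] (4.3, 4.6, A.1, A.3, A.4, A.5, A.8 and B.1), three of which are quoted without proof.

**Contributions.** We prove the theorem from two lemmas, each proved here in a few lines. The main saving comes from pairing. Given the earlier contexts of both phases, the $s$-th planning point and the $s$-th deployment point have the same law. The difference of the two squared data norms is therefore already a martingale. Its increments have the form $u-v$ with $u,v\in[0,1]$, and
$$(u-v)^2\le u+v .$$
So an inequality that bounds a martingale by its *observed* squared increments compares the two norms in one step. The same inequality handles the reward noise and the expected widths. After one union bound the rest of the argument is deterministic, and it bounds simple regret directly.

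Section 4 contains the theorem and its proof. Section 5 shows that the optimism and averaging used in [1] to extract the final policy can be dropped.

## 2 Further Related Work

**Planner and Sampler Analyses.** The algorithm and the theorem belong to [1]. The overall strategy of bounding the sampler's uncertainty by the planner's comes from [1, 2]. Working with the planner's expected widths in place of cumulative regret follows the linear analysis of [2], which relies on matrix concentration and a reverse Bernstein inequality. Our contribution is the shorter argument. The two tools it uses are known.

**Martingale Inequalities.** Lemma 4.5 is an empirical Bernstein inequality; see Wintenberger [5, Theorem 1.1] and Fan, Grama and Liu [6]. Its proof combines a scalar inequality of Cesa-Bianchi, Mansour and Stoltz [7, Lemma 1] with Ville's stopping argument [8]. Our paired samples are tangent sequences in the sense of decoupling theory [9]. Product martingales built from paired differences also appear in sequential two-sample testing [10].

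**Eluder Counting Arguments.** Lemma 4.2 is a form of Proposition 3 and Lemma 2 of Russo and Van Roy [3]. We use their pigeonhole idea, arranged as a single greedy pass. A similar bucket argument appears in [11, Appendix E]. Integrating the resulting count over thresholds is also standard; see [12] and [13, Appendix E.4].

## 3 Problem Definition

The setting is that of [1]. There is a context distribution $\mathcal P$ on $\mathcal X$, an action set $\mathcal A$, and a known finite class $\mathcal F$ of real functions on $\mathcal X\times\mathcal A$.

In the *planning* phase the learner sees contexts $x_1,\dots,x_T$ and commits to policies $\pi_1,\dots,\pi_T$. In the *sampling* phase it sees contexts $\tilde x_1,\dots,\tilde x_T$, plays $\pi_t(\tilde x_t)$ and receives rewards $r_t$. All $2T$ contexts are independent with law $\mathcal P$. We write
$$z_t=(x_t,\pi_t(x_t)),\qquad \tilde z_t=(\tilde x_t,\pi_t(\tilde x_t)).$$

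**Assumption 3.1 (Realizability).** For some $f_\star\in\mathcal F$ we have $r_t=f_\star(\tilde z_t)+\xi_t$, where $\xi_t$ has mean zero given $\tilde z_1,\dots,\tilde z_t$ and $\xi_1,\dots,\xi_{t-1}$.

**Assumption 3.2 (Boundedness).** There are $B,\bar B>0$ such that $|f|\le B$ for all $f\in\mathcal F$ and $|\xi_t|\le\bar B$ for all $t$.

We do not need the further assumption of [1] that the noise is $1$-subgaussian. A policy $\pi$ is *$\varepsilon$-optimal* if its simple regret
$$\Delta(\pi)=\mathbb E_{x\sim\mathcal P,\;a\sim\pi(x)}\Big[\max_{a'}f_\star(x,a')-f_\star(x,a)\Big]$$
is at most $\varepsilon$. As is implicit in [1], maxima over actions are attained and ties are broken by a fixed measurable rule.

## 4 Planning with Bounded Eluder Dimension

Let $\mathcal G=\{f-f':f,f'\in\mathcal F\}$.

**Definition 4.1 (Eluder dimension [3]).** A sequence $y_1,\dots,y_n$ in $\mathcal X\times\mathcal A$ is *$\eta$-independent* if for every $i$ some $g\in\mathcal G$ satisfies
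$$\sum_{j<i}g(y_j)^2\le\eta^2\qquad\text{and}\qquad g(y_i)>\eta .$$
The eluder dimension $d(\alpha)=d_{\mathrm{eluder}}(\mathcal F,\alpha)$ is the greatest length of a sequence that is $\eta$-independent for some $\eta\ge\alpha$. By convention $d(\alpha)\ge1$ (see Remark 4.4).

The function $d$ is nonincreasing. The two data norms and the confidence radius are
$$\|g\|_{\mathcal D_t}^2=\sum_{s<t}g(z_s)^2,\qquad \|g\|_{\widetilde{\mathcal D}_t}^2=\sum_{s<t}g(\tilde z_s)^2,\qquad \beta_t=\bar C(B+\bar B)\sqrt{\log(|\mathcal F|t/\delta)} .$$
In [1], $\bar C$ is a sufficiently large universal constant. Here any $\bar C\ge4$ will do.

**The Planner.** For $t=1,\dots,T$, the planner of [1] sets
$$\omega_t(x,a)=\max\{g(x,a):g\in\mathcal G,\ \|g\|_{\mathcal D_t}\le4\beta_t\},\qquad \pi_t(x)=\operatorname*{arg\,max}_a\,\omega_t(x,a).$$
We call $W_t(x)=\max_a\omega_t(x,a)$ the *width* at $x$. It lies in $[0,2B]$, and $W_t(x_t)=\omega_t(z_t)$. Both $\pi_t$ and $W_t$ are determined by $x_1,\dots,x_{t-1}$. The following deterministic lemma, proved in Appendix A, will bound the sum of the widths.

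**Lemma 4.2.** *Let $R>0$. Suppose that points $z_1,\dots,z_T$ and functions $g_1,\dots,g_T\in\mathcal G$ satisfy $\sum_{s<t}g_t(z_s)^2\le R^2$ and $g_t(z_t)\le R$ for all $t$. Then for every $\alpha>0$,*
$$\sum_{t=1}^T g_t(z_t)\le\alpha T+\frac{2\,d(\alpha)R^2}{\alpha}.$$

**The Output Policy.** After sampling, the algorithm of [1] computes
$$\hat f_t=\operatorname*{arg\,min}_{f\in\mathcal F}\sum_{s<t}(f(\tilde z_s)-r_s)^2,\qquad \mathcal C_t=\{f\in\mathcal F:\|f-\hat f_t\|_{\widetilde{\mathcal D}_t}\le\beta_t\},$$
and the optimistic policies
$$\pi^{\mathrm{opt}}_t(x)=\operatorname*{arg\,max}_a\,\max_{f\in\mathcal C_t}f(x,a).$$
It returns the uniform mixture $\hat\pi_T$ of $\pi_1^{\mathrm{opt}},\dots,\pi_T^{\mathrm{opt}}$.

**Theorem 4.3.** *Let $\varepsilon>0$, $\delta\in(0,1)$ and $c=4800\,\bar C^2$. If*
$$T\ge c\,\frac{\max^2(B,\bar B,1)\;d(B/T)\,\log(|\mathcal F|T/\delta)}{\varepsilon^2},\tag{1}$$
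*then $\hat\pi_T$ is $\varepsilon$-optimal with probability at least $1-\delta$. The same conclusion holds if (1) is replaced by*
$$T\ge1200\,\frac{d(\varepsilon/6)\,\beta_T^2}{\varepsilon^2}.\tag{2}$$

The first assertion is Theorem 4.4 of [1].

**Remark 4.4.** The convention $d\ge1$ is not stated in [1], but the theorem needs it. Take one context, two actions, $\mathcal F=\{(B,0),(0,B)\}$ and $T=1$. Without the convention $d(B/T)=0$, so (1) would hold for every $\varepsilon$. Yet $\hat\pi_1$ uses no data, and it has simple regret $B$ for one of the two choices of $f_\star$.

### 4.1 Proof of Theorem 4.3

Our only probabilistic tool is the next lemma, also proved in Appendix A.

**Lemma 4.5.** *Let $X_1,\dots,X_T$ be a martingale difference sequence with $|X_s|\le1$, and let $L>0$. With probability at least $1-e^{-L}$,*
$$\sum_{s\le n}X_s\le\frac12\sum_{s\le n}X_s^2+2L\qquad\text{for all }n\le T .$$

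**Normalization.** The theorem is trivial if $|\mathcal F|=1$ or $\varepsilon\ge2B$. Otherwise $\beta_T\ge4B\sqrt{\log2}\ge2B>\varepsilon$. Since $B+\bar B\le2\max(B,\bar B,1)$, condition (1) gives
$$T\ge1200\,d(B/T)\,\beta_T^2/\varepsilon^2\ge6B/\varepsilon .$$
Hence $d(B/T)\ge d(\varepsilon/6)$, and (1) implies (2). We therefore assume (2), which forces $T\ge2$.

The algorithm, condition (2) and the conclusion do not depend on the unit of reward, so we may take $B+\bar B=\tfrac12$. Then $\varepsilon\le1$, $|2\xi_s|\le1$, and $|g|\le1$ for all $g\in\mathcal G$. Put $L=\log(2|\mathcal F|/\delta)$. Because $\bar C\ge4$,
$$4L\le\beta_t^2\qquad\text{for all }t\ge2.\tag{3}$$

**The Good Event.** Let $\mu_s=\int W_s\,d\mathcal P$. Consider the following sequences indexed by $s$, where $g=f-f_\star$ and $f$ ranges over $\mathcal F\setminus\{f_\star\}$:
$$2\xi_s\,g(\tilde z_s),\qquad\quad g(z_s)^2-g(\tilde z_s)^2,\qquad\quad \mu_s-W_s(x_s).$$
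Each is a martingale difference sequence with values in $[-1,1]$. For the first, this is Assumption 3.1. For the other two, condition on $x_1,\tilde x_1,\dots,x_{s-1},\tilde x_{s-1}$. This fixes $\pi_s$ and $W_s$, while $x_s$ and $\tilde x_s$ still have law $\mathcal P$.

There are $2|\mathcal F|-1$ sequences, so with probability at least $1-\delta$ the conclusion of Lemma 4.5 holds for all of them. We work on this event from now on.

In the first sequence, $X_s^2\le g(\tilde z_s)^2$. The other two have the form $X_s=u_s-v_s$ with $u_s,v_s\in[0,1]$. For these $X_s^2\le u_s+v_s$, and the lemma rearranges to $\sum u_s\le3\sum v_s+4L$. Thus for all $g\in\mathcal F-f_\star$ (trivially so for $g=0$) and all $t\le T+1$,
$$2\sum_{s<t}\xi_s\,g(\tilde z_s)\le\tfrac12\|g\|^2_{\widetilde{\mathcal D}_t}+2L,\tag{4}$$
$$\|g\|^2_{\mathcal D_t}\le3\|g\|^2_{\widetilde{\mathcal D}_t}+4L,\tag{5}$$
$$\sum_{s=1}^T\mu_s\le3\sum_{s=1}^TW_s(x_s)+4L.\tag{6}$$

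**Widths Bound the Simple Regret.** Let $\hat g_t=\hat f_t-f_\star$. The squared loss of $\hat f_t$ is at most that of $f_\star$. Expanding the squares gives $\|\hat g_t\|^2_{\widetilde{\mathcal D}_t}\le2\sum_{s<t}\xi_s\,\hat g_t(\tilde z_s)$, so by (4),
$$\|\hat g_t\|^2_{\widetilde{\mathcal D}_t}\le4L\qquad\text{for all }t\le T+1.\tag{7}$$

Let $2\le t\le T$. By (3) and (7) we have $f_\star\in\mathcal C_t$. Every $f\in\mathcal C_t$ therefore has $\|f-f_\star\|_{\widetilde{\mathcal D}_t}\le2\beta_t$, and (5) gives
$$\|f-f_\star\|^2_{\mathcal D_t}\le12\beta_t^2+\beta_t^2\le(4\beta_t)^2 .$$
Both conclusions also hold for $t=1$, where all norms vanish. By the definition of $W_t$, it follows that $f(x,a)-f_\star(x,a)\le W_t(x)$ for all $f\in\mathcal C_t$ and all $x,a$.

Fix $x$, let $a=\pi_t^{\mathrm{opt}}(x)$, and let $f\in\mathcal C_t$ maximize $f(x,a)$. Since $f_\star\in\mathcal C_t$,
$$\max_{a'}f_\star(x,a')-f_\star(x,a)\le f(x,a)-f_\star(x,a)\le W_t(x).$$
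Integrating over $x$ gives $\Delta(\pi_t^{\mathrm{opt}})\le\mu_t$.

**Summing the Widths.** Let $g_t$ attain the maximum that defines $\omega_t(z_t)$, and put $R=4\beta_T$. Then $\|g_t\|_{\mathcal D_t}\le R$ and $g_t(z_t)=W_t(x_t)\le2B\le R$. Apply (6), then Lemma 4.2 with $\alpha=\varepsilon/6$, writing $d=d(\varepsilon/6)$:
$$\Delta(\hat\pi_T)\le\frac1T\sum_{t=1}^T\mu_t\le\frac\varepsilon2+\frac{576\,d\,\beta_T^2}{\varepsilon T}+\frac{4L}{T}\overset{(i)}{\le}\frac\varepsilon2+\frac{577\,d\,\beta_T^2}{\varepsilon T}\overset{(ii)}{\le}\varepsilon.\tag{8}$$
Step $(i)$ uses (3) and $\varepsilon\le1\le d$. Step $(ii)$ uses (2). $\qquad\blacksquare$

## 5 Greedy Policy Extraction

The algorithm of [1] solves $T$ regression problems and mixes $T$ optimistic policies. The inequalities above show that one regression is enough, as it is in the linear case [2].

**Corollary 5.1.** *Under (1) or (2), the policy $\pi^{\mathrm{greedy}}(x)=\operatorname*{arg\,max}_a\hat f_{T+1}(x,a)$ is $2\varepsilon$-optimal with probability at least $1-\delta$.*

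*Proof.* Use the normalization and the event of Section 4.1, and let $g=\hat f_{T+1}-f_\star$. By (5) and (7), $\|g\|^2_{\mathcal D_{T+1}}\le16L$. The norm $\|g\|_{\mathcal D_t}$ is nondecreasing in $t$ and vanishes at $t=1$, so (3) gives $\|g\|_{\mathcal D_t}\le4\beta_t$ for every $t\le T$.

Both $g$ and $-g$ belong to $\mathcal G$, hence $|g(x,a)|\le W_t(x)$ for all $x$, $a$ and $t\le T$. At context $x$ the greedy action loses at most $2\max_a|g(x,a)|$. Therefore $\Delta(\pi^{\mathrm{greedy}})\le2\mu_t$ for every $t\le T$. Average over $t$ and apply (8). $\qquad\blacksquare$

## 6 Conclusion

The guarantee for eluder planning follows from a product martingale and a pigeonhole argument. Once the planning and deployment samples are paired, the reward noise, the comparison of data norms and the passage from observed to expected widths all become instances of one inequality. The dependence on the eluder dimension remains linear. We have not addressed the question, raised in [1], of which complexity measure characterizes experiment planning.

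## Appendix A. Proofs of the Supporting Lemmas

**Proof of Lemma 4.2.** Let $N(\eta)$ be the number of indices $t$ with $g_t(z_t)>\eta$. Fix $\eta$ with $\alpha\le\eta\le R$, and start with $K=\lceil R^2/\eta^2\rceil\le2R^2/\eta^2$ empty lists. Go through these $N(\eta)$ indices in increasing order, and append $z_t$ to the list on which the sum of $g_t^2$ is currently smallest.

The lists hold disjoint sets of earlier indices, so this smallest sum is at most $R^2/K\le\eta^2$. Every list therefore stays $\eta$-independent and has at most $d(\alpha)$ entries. Hence $N(\eta)\le2d(\alpha)R^2/\eta^2$. This bound also holds for $\eta>R$, where $N(\eta)=0$. Finally,
$$\sum_{t=1}^Tg_t(z_t)\le\alpha T+\int_\alpha^\infty N(\eta)\,d\eta\le\alpha T+\frac{2\,d(\alpha)R^2}{\alpha}.\qquad\blacksquare$$

**Proof of Lemma 4.5.** The product $M_n=\prod_{s\le n}(1+X_s/2)$ is a positive martingale with mean one. Stop it when it first exceeds $e^L$, or at time $T$ if it never does. The stopped value has mean one. By Markov's inequality, with probability at least $1-e^{-L}$ we have $\log M_n\le L$ for all $n\le T$.

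For $y\ge-\tfrac12$ we have $\log(1+y)\ge y-y^2$. Indeed, the difference of the two sides vanishes at $0$, and its derivative $y(1+2y)/(1+y)$ is nonpositive on $[-\tfrac12,0]$ and nonnegative afterwards. Taking $y=X_s/2$ and summing gives
$$\frac12\sum_{s\le n}X_s-\frac14\sum_{s\le n}X_s^2\le\log M_n\le L.\qquad\blacksquare$$
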